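# A short derivation of the posterior law of a normalized inverse Gaussian mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normalized inverse Gaussian process on the real line with diffuse parameter measure and almost surely finite mean. Lijoi, Mena and Prünster expressed the posterior density of the mean as a fractional integral. This note gives a short, self-contained proof of their formula, with a sign corrected, for every sample size and with no restriction on the support. Given $n$ observations, the Stieltjes transform of order $n$ of the posterior law is found by differentiating the Laplace functional. One elementary bound then allows it to be inverted by ordinary integration. Neither a discretization nor a description of the posterior process is needed. The same computation gives the predictive distributions and the law of the number of distinct observations.

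*Keywords:* Bayesian nonparametrics; Normalized inverse Gaussian process; Predictive distribution; Random means; Stieltjes transform.

## 1. INTRODUCTION.

The normalized inverse Gaussian (N–IG) process was proposed by Lijoi, Mena and Prünster (2004), henceforth LMP, as a substitute for the Dirichlet process of Ferguson (1973) in mixture models. Although it is not conjugate, it admits several exact formulae when its parameter measure is diffuse. The deepest of these, which is taken here as the main theorem of LMP, is their Proposition 5 on the posterior density of the mean. Their Propositions 3 and 4, on prediction and on the number of components, are also reproved below.

The study of random means goes back to Cifarelli and Regazzini (1990) and is reviewed in Lijoi and Prünster (2009). The proof in LMP discretizes both the parameter measure and the sample along a tree of partitions. It then applies a density formula and an approximation theorem of Regazzini, Lijoi and Prünster (2003), expands the numerator and the denominator as the cells shrink, and concludes by martingale convergence. James, Lijoi and Prünster (2010) treat all normalized random measures with independent increments. To my knowledge, their density is also reached through discretization. Their formula for the distribution function rests on the posterior characterization of James, Lijoi and Prünster (2009).

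The proof given here starts from a cancellation. If $\tilde P=\mu/T$, where $T$ is the total mass of the random measure $\mu$, then

$$
\tilde P(f)^{-n}\,\tilde P(dx_1)\cdots\tilde P(dx_n)=\mu(f)^{-n}\,\mu(dx_1)\cdots\mu(dx_n).
$$

The expectation of the right side can be read off the Laplace functional of $\mu$. For $f(y)=\varepsilon+i(\sigma-y)$, it yields the $(n-1)$th derivative of the posterior law of the mean, smoothed by a Cauchy kernel of width $\varepsilon$. It remains to integrate $n-1$ times and let $\varepsilon\downarrow0$. Beyond basic measure theory, the only result quoted is Campbell's theorem for Poisson processes.

The separate devices are known.

- The gamma integral links Stieltjes transforms to Laplace functionals in Tsilevich, Vershik and Yor (2000), James (2002, Section 6) and James (2005).
- Inductions on the sample size with urn-type moment measures appear in James (2002, Section 2). Reading observations as derivatives is explicit in James et al. (2010, Remark 4.1). Proposition 1 below could be deduced from these works, and no novelty is claimed for it.
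- Generalized Stieltjes transforms of random means are inverted in Cifarelli and Regazzini (1990) and in James, Lijoi and Prünster (2008).

The contribution of this note is to combine them into a direct proof. The order of the transform is matched to the sample size, and a single estimate justifies the inversion on the whole line.

Section 2 presents the basic identity and its consequences for prediction. Section 3 deals with the mean, and Section 4 contains some comments. Proofs are collected in the Appendix.

## 2. THE NORMALIZED INVERSE GAUSSIAN PROCESS.

**2.1. Definition and notation.** Throughout, $\alpha$ is a finite diffuse measure on a Polish space $\mathbb X$, with total mass $a>0$. Take the points $(v_i,y_i)$ of a Poisson process on $(0,\infty)\times\mathbb X$ with intensity $\nu(dv)\alpha(dy)$, where $\nu(dv)=(2\pi v^3)^{-1/2}e^{-v/2}dv$. Set $\mu=\sum_i v_i\delta_{y_i}$ and write $\mu(f)=\int f\,d\mu$. Complex powers are always principal.

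For $\operatorname{Re}w\ge0$ one has $\int(1-e^{-wv})\,\nu(dv)=\sqrt{1+2w}-1$. Campbell's theorem (Kingman, 1993, Section 3.2) therefore takes the following form. A measurable $f:\mathbb X\to\mathbb C$ satisfies $\mu(|f|)<\infty$ a.s. if and only if $\int|f|^{1/2}d\alpha<\infty$. If moreover $\operatorname{Re}f\ge0$, then

$$
E\big[e^{-\mu(f)}\big]=\exp\Big\{a-\int\sqrt{1+2f}\,d\alpha\Big\}.\tag{1}
$$

In particular, the masses of disjoint sets are independent inverse Gaussian variables, and $T=\mu(\mathbb X)$ is a.s. positive and finite. The N–IG process with parameter $\alpha$ is $\tilde P=\mu/T$. Given $\mu$, the observations $X_1,X_2,\dots$ are i.i.d. with law $\tilde P$, and $X^{(n)}=(X_1,\dots,X_n)$.

For $x\in\mathbb X^n$, let $x_1^*,\dots,x_k^*$ be its distinct values and $n_1,\dots,n_k$ their frequencies. For $f$ as in (1), define

$$
L_x(f)=e^{-\int\sqrt{1+2f}\,d\alpha}\prod_{j=1}^k\big(1+2f(x_j^*)\big)^{1/2-n_j},
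\qquad
J_x(f)=\int_0^\infty t^{n-1}L_x(tf)\,dt.\tag{2}
$$

If $\operatorname{Re}w\ge0$, then $|1+2w|\ge1$ and $\operatorname{Re}\sqrt{1+2w}\ge(|1+2w|/2)^{1/2}\ge|w|^{1/2}$. Hence

$$
|L_x(tf)|\le\exp\Big\{-\sqrt t\int|f|^{1/2}d\alpha\Big\},\qquad t\ge0.\tag{3}
$$

So, for $n\ge1$, the integral $J_x(f)$ converges absolutely whenever $f$ is not $\alpha$-a.e. zero.

The number $Z_{n,k}=J_x(1)>0$ depends only on $n$ and $k$. The substitution $u=\sqrt{1+2t}$ and the binomial theorem give

$$
Z_{n,k}=2^{1-n}\int_1^\infty(u^2-1)^{n-1}u^{k+1-2n}e^{-au}\,du=(-2)^{1-n}a^{2n-2-k}D_{n,k},\tag{4}
$$

where, with $\Gamma(s;a)=\int_a^\infty u^{s-1}e^{-u}du$,

$$
D_{n,k}=\sum_{r=0}^{n-1}\binom{n-1}{r}(-a^2)^{-r}\,\Gamma(k+2+2r-2n;a).
$$

Finally, let $m_0$ be the unit mass at the empty sample, and define finite measures $m_n$ on $\mathbb X^n$ by

$$
m_{n+1}(dx,dy)=m_n(dx)\,\alpha_x(dy),\qquad \alpha_x=\alpha+\sum_{j=1}^k(2n_j-1)\,\delta_{x_j^*}.\tag{5}
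$$

**2.2. The basic identity.** All the later formulae come from the following statement.

**Proposition 1.** *For $n\ge1$, the law of the sample is*

$$
P(X^{(n)}\in dx)=\frac{e^a}{(n-1)!}\,Z_{n,k}\,m_n(dx).\tag{6}
$$

*If $f:\mathbb X\to\mathbb C$ is measurable, $\inf\operatorname{Re}f>0$ and $\int|f|^{1/2}d\alpha<\infty$, then for almost every $x$ under this law*

$$
E\big[\tilde P(f)^{-n}\mid X^{(n)}=x\big]=\frac{J_x(f)}{Z_{n,k}}.\tag{7}
$$

**2.3. Predictive distributions and number of components.** The next two results are Propositions 3 and 4 of LMP, where they are derived from formulae of Pitman (2003). Here they follow from (6). They are not needed for Section 3.

**Proposition 2.** *For $n\ge1$ and almost every sample $x$,*

$$
P(X_{n+1}\in\cdot\mid X^{(n)}=x)=w_0\,\frac{\alpha(\cdot)}a+w_1\sum_{j=1}^k\Big(n_j-\frac12\Big)\delta_{x_j^*}(\cdot),
$$

*where*

$$
w_0=\frac{-a^2D_{n+1,k+1}}{2nD_{n,k}},\qquad w_1=\frac{-a^2D_{n+1,k}}{nD_{n,k}}.
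$$

**Proposition 3.** *For $1\le k\le n$, the probability that $X^{(n)}$ has exactly $k$ distinct values is*

$$
p(k\mid n)=\binom{2n-k-1}{n-1}\frac{e^a(-a^2)^{n-1}}{2^{2n-k-1}(k-1)!}\,D_{n,k}.
$$

## 3. THE POSTERIOR DENSITY OF THE MEAN.

Now let $\mathbb X=\mathbb R$ and $M=\int y\,\tilde P(dy)$. By Section 2.1, this integral a.s. converges absolutely if and only if

$$
\int|y|^{1/2}\,\alpha(dy)<\infty.\tag{8}
$$

For $c\ge-\infty$, let $I_{c+}^0$ be the identity, and for $r\ge1$ let

$$
I_{c+}^rh(\sigma)=\int_c^\sigma\frac{(\sigma-u)^{r-1}}{(r-1)!}\,h(u)\,du
$$

be the Liouville–Weyl integral. As in LMP, associate with a sample $x\in\mathbb R^n$ the function

$$
\psi(\sigma)=\frac{(n-1)!\,2^{n-1}}{a^{2n-2-k}D_{n,k}}\int_0^\infty t^{n-1}e^{-\int\sqrt{1-2it(y-\sigma)}\,\alpha(dy)}\prod_{j=1}^k\big(1-2it(x_j^*-\sigma)\big)^{1/2-n_j}\,dt.\tag{9}
$$

**Proposition 4.** *Let $\alpha$ be diffuse and satisfy (8). Let $c=\inf\operatorname{supp}(\alpha)\ge-\infty$ and $n\ge1$. For almost every sample $x$, the law of $M$ given $X^{(n)}=x$ has a continuous density $\rho_x$. It vanishes for $\sigma\le c$, and for $\sigma>c$*

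$$
\rho_x(\sigma)=\frac1\pi\,I_{c+}^{n-1}\operatorname{Im}[i^n\psi](\sigma)=
\begin{cases}
\dfrac{(-1)^{n/2}}{\pi}\,I_{c+}^{n-1}\operatorname{Im}\psi(\sigma), & n\text{ even},\\[2ex]
\dfrac{(-1)^{(n-1)/2}}{\pi}\,I_{c+}^{n-1}\operatorname{Re}\psi(\sigma), & n\text{ odd}.
\end{cases}\tag{10}
$$

*The integrals in (9) and (10) converge absolutely, also when $c=-\infty$.*

Formula (14) of the LMP working paper has the sign $+$ for every even $n$ and the sign $-$ for every odd $n$. It agrees with (10) for $n\equiv0,3\pmod 4$ and gives $-\rho_x$ otherwise. The need for a correction is already visible at $n=1$. There $\psi(\sigma)$ is the limit, as $\varepsilon\downarrow0$, of $E[(\varepsilon+i(\sigma-M))^{-1}\mid X_1=x]$, whose real part is positive. The signs in (10) match those in Theorem 3.1 of James et al. (2010), once one notes from (4) that $D_{n,k}$ has sign $(-1)^{n-1}$.

## 4. CONCLUDING REMARKS.

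The proof explains the shape of (10). Up to a constant, $\psi$ is the boundary value of the $(n-1)$th derivative of the posterior Stieltjes transform, and the fractional integral undoes these derivatives. The existence of the density comes out of the same argument and needs no separate proof.

Nothing in the argument is special to the identity function on $\mathbb R$. Let $h$ be a real measurable function on $\mathbb X$, not $\alpha$-a.e. constant, with $\int|h|^{1/2}d\alpha<\infty$. The same proof gives (10) for $\tilde P(h)$, with $h(y)$ and $h(x_j^*)$ in place of $y$ and $x_j^*$, and with $c$ the $\alpha$-essential infimum of $h$. The bound (3), on the other hand, uses the form of $\nu$, and no claim is made here about arbitrary normalized random measures.

## APPENDIX: PROOFS

**A.1 Proof of Proposition 1.**

Let $f$ be as in the statement and put $\delta=\inf\operatorname{Re}f$. Appending a point $y$ to $x$ multiplies $L_x(f)$ by $(1+2f(y))^{-1/2}$ if $y$ is a new value, and by $(1+2f(y))^{-1}$ otherwise. Since $\alpha$ is diffuse, $\alpha$-almost every $y$ is new. So, for measurable $C\subset\mathbb X$, the product rule gives

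$$
-\frac{d}{ds}L_x(f+s1_C)\Big|_{s=0}
=L_x(f)\Bigg[\int_C\frac{d\alpha}{\sqrt{1+2f}}+\sum_{j=1}^k\frac{(2n_j-1)1_C(x_j^*)}{1+2f(x_j^*)}\Bigg]
=\int_CL_{(x,y)}(f)\,\alpha_x(dy).
$$

It follows by induction that, for all such $f$ and all measurable rectangles $B=B_1\times\dots\times B_n$,

$$
E\big[e^{-\mu(f)}\mu(B_1)\cdots\mu(B_n)\big]=e^a\int_BL_x(f)\,m_n(dx).\tag{11}
$$

Indeed, the case $n=0$ is (1). To pass from $n$ to $n+1$, replace $f$ by $f+s1_{B_{n+1}}$ and take the right derivative at $s=0$. Differentiation under the integrals is allowed, because for all $s\ge0$ the differentiated integrands are bounded by $\sup_{u>0}u^{n+1}e^{-\delta u}$ on the left and by $a+2n$ on the right.

Now replace $f$ by $tf$ in (11) and integrate against $t^{n-1}dt/(n-1)!$ over $(0,\infty)$. Fubini's theorem applies on the right by (3). It applies on the left because $\int_0^\infty t^{n-1}T^ne^{-t\delta T}dt=(n-1)!\,\delta^{-n}$. By the gamma integral, the random variable on the left becomes

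$$
\mu(f)^{-n}\mu(B_1)\cdots\mu(B_n)=\tilde P(f)^{-n}\tilde P(B_1)\cdots\tilde P(B_n).
$$

Therefore

$$
E\big[\tilde P(f)^{-n}\,1_B(X^{(n)})\big]=\frac{e^a}{(n-1)!}\int_BJ_x(f)\,m_n(dx).
$$

Both sides are finite complex measures in $B$, so the equality extends to all measurable $B\subset\mathbb X^n$. Taking $f=1$ gives (6), and general $f$ then gives (7). ∎

**A.2 Proof of Proposition 2.**

By (5) and (6), the conditional law of $X_{n+1}$ given $X^{(n)}=x$ is

$$
\frac{Z_{n+1,k+1}}{nZ_{n,k}}\,\alpha+\frac{Z_{n+1,k}}{nZ_{n,k}}\sum_{j=1}^k(2n_j-1)\,\delta_{x_j^*}.
$$

Substituting (4) gives $w_0$ and $w_1$. ∎

**A.3 Proof of Proposition 3.**

Write $a^kb_{n,k}$ for the $m_n$-measure of the set of samples with $k$ distinct values. The measure $\alpha_x$ gives mass $a$ to new values and mass $2n-k$ to old ones. Hence

$$
b_{n+1,k}=b_{n,k-1}+(2n-k)\,b_{n,k},\qquad b_{1,1}=1,\qquad b_{n,0}=b_{n,n+1}=0.
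$$

This is a generalized Stirling recursion, of the kind studied in Gnedin and Pitman (2006). Its solution for $1\le k\le n$ is

$$
b_{n,k}=\frac{(2n-k-1)!}{2^{n-k}(n-k)!\,(k-1)!}.
$$

Indeed, with these values the two terms on the right of the recursion equal $b_{n+1,k}$ times $(k-1)/(2n-k+1)$ and $2(n-k+1)/(2n-k+1)$ respectively, and these fractions add up to one. By (6), $p(k\mid n)=e^aa^kb_{n,k}Z_{n,k}/(n-1)!$, and (4) gives the stated form. ∎

**A.4 Proof of Proposition 4.**

For $\varepsilon\ge0$ and $\sigma\in\mathbb R$, put

$$
f_{\varepsilon,\sigma}(y)=\varepsilon+i(\sigma-y),\qquad
g_\varepsilon(\sigma)=\frac{(n-1)!}{\pi Z_{n,k}}\operatorname{Re}\big[(-i)^{n-1}J_x(f_{\varepsilon,\sigma})\big].
$$

By (4) and (9), $\psi(\sigma)=(-1)^{n-1}(n-1)!\,J_x(f_{0,\sigma})/Z_{n,k}$. Thus $g_0=\pi^{-1}\operatorname{Re}[i^{n-1}\psi]=\pi^{-1}\operatorname{Im}[i^n\psi]$.

*The bound.* The function $A(\sigma)=\int|y-\sigma|^{1/2}\alpha(dy)$ is finite and continuous by (8). It is positive because $\alpha$ is diffuse, and it satisfies $A(\sigma)\ge a|\sigma|^{1/2}-A(0)$. Hence $A(\sigma)\ge\kappa(1+|\sigma|)^{1/2}$ for some $\kappa>0$. Since $|f_{\varepsilon,\sigma}(y)|\ge|y-\sigma|$, (3) gives

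$$
|L_x(tf_{\varepsilon,\sigma})|\le e^{-\kappa\sqrt{t(1+|\sigma|)}}.
$$

By dominated convergence, $J_x(f_{\varepsilon,\sigma})$ is jointly continuous on $[0,\infty)\times\mathbb R$. Integrating the bound against $t^{n-1}dt$ also gives

$$
|g_\varepsilon(\sigma)|\le K(1+|\sigma|)^{-n},\tag{12}
$$

with $K$ independent of $\varepsilon\ge0$ and $\sigma$. The kernel of $I^{n-1}_{-\infty+}$ has degree $n-2$ when $n\ge2$, so the absolute convergence claimed in the statement follows.

*Smoothing.* Let $Q_x$ be a regular conditional law of $M$ given $X^{(n)}=x$. Since $\tilde P(f_{\varepsilon,\sigma})=\varepsilon+i(\sigma-M)$, identity (7) reads

$$
\int\frac{Q_x(du)}{(\varepsilon+i(\sigma-u))^n}=\frac{J_x(f_{\varepsilon,\sigma})}{Z_{n,k}},\qquad\varepsilon>0.\tag{13}
$$

Outside a single null set of samples, (13) holds for all rational $\varepsilon>0$ and $\sigma$, and hence for all $\varepsilon>0$ and $\sigma$ by continuity. As $M\ge c$ a.s., one may also require that $Q_x$ give no mass to $(-\infty,c)$. Fix such an $x$.

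The convolution of $Q_x$ with the Cauchy law of scale $\varepsilon>0$ has density

$$
q_\varepsilon(\sigma)=\frac1\pi\operatorname{Re}\int\frac{Q_x(du)}{\varepsilon+i(\sigma-u)}.
$$

By bounded convergence, one may differentiate under the integral, and $q_\varepsilon$ and all its derivatives vanish at $-\infty$. By (13), $q_\varepsilon^{(n-1)}=g_\varepsilon$. Integrating $n-1$ times from $-\infty$, with Fubini's theorem justified by (12), yields

$$
q_\varepsilon=I_{-\infty+}^{n-1}\,g_\varepsilon.
$$

*The limit.* Let $\varepsilon\downarrow0$. Then $g_\varepsilon\to g_0$ locally uniformly, by joint continuity. By (12) and dominated convergence, $q_\varepsilon$ converges locally uniformly to the continuous function $\rho_x=I_{-\infty+}^{n-1}g_0$. At the same time, $q_\varepsilon(\sigma)\,d\sigma$ converges weakly to $Q_x$. Testing against continuous functions with compact support shows that $\rho_x$ is a density of $Q_x$. This proves (10) when $c=-\infty$.

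If $c$ is finite, the continuous density $\rho_x$ vanishes on $(-\infty,c]$. Hence $g_0=\rho_x^{(n-1)}$ vanishes on $(-\infty,c)$, and the lower limit of integration may be replaced by $c$. ∎
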